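\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newcommand{\orho}{{\boldsymbol\rho}}
\newcommand{\oq}{{\bf q}}
\newcommand{\op}{{\bf p}}
\newcommand{\os}{{\bf s}}
\newcommand{\oc}{{\bf c}}
\newcommand{\oK}{{\bf K}}
\newcommand{\oM}{{\bf M}}
\newcommand{\oN}{{\bf N}}
\newcommand{\oO}{{\bf O}}
\newcommand{\oid}{{\bf Id}}
\newcommand{\dth}{\,\mathrm{d}\theta}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A one-identity proof of the spectral gap for periodic observables
of a GKP qubit stabilized by two dissipators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robin, Rouchon and Sellem estimate the convergence of their two-dissipator
stabilization of a Gottesman-Kitaev-Preskill (GKP) qubit through a spectral
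gap theorem: a Poincar\'e inequality on the circle with the degenerate weight
$(1+\cos\theta)^{1/\sigma}$, for $0<\sigma<1/2$. We prove this theorem by
computing a single derivative, with no auxiliary inequality. The proof is an
instance of the classical method of completing a square. It covers
$0<\sigma<1$ and gives the constant $\sigma/(1-\sigma)$, which known results
on Cauchy measures show to be optimal for $\sigma<2/3$. Smooth solutions of
the Heisenberg equation for periodic observables then relax in a weighted
$L^2$ norm at rate at least $\epsilon\sqrt\pi$, for every regularization
parameter $\epsilon>0$. We also give a short proof of the operator inequality
behind the accompanying \emph{a priori} energy estimate.
\end{abstract}

\section{INTRODUCTION}

The GKP code \cite{GKP} stores a qubit in grid states of one harmonic
oscillator. Finite-energy versions of these states can be stabilized by an
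engineered environment with four dissipation channels \cite{PRX}. Robin,
Rouchon and Sellem \cite{RRS} proposed a scheme with only two channels. Their
convergence result rests on a spectral gap for a degenerate diffusion
operator on the circle \cite[Theorem 2]{RRS}. To prove it, they cut the
circle into three arcs, establish a Hardy inequality on two of them, use a
Poincar\'e inequality on the third, and control the values at the junctions.
The resulting constant is not made explicit.

A change of variable turns this theorem into a weighted Poincar\'e inequality
for generalized Cauchy measures, a well-studied family \cite{BBDGV,BL}. Its
optimal constant on the line is known. It has been obtained from intertwining
relations and spectral theory \cite{BJM}, from Stein kernels \cite{Saumard},
from a Chernoff-type argument \cite{FPTT}, and from an integrated
curvature-dimension criterion \cite{Huguet}.

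Here, we observe that the difference between the two integrands of the
inequality, written for $g=f-f(0)$, is a weighted square plus the derivative
of
\[
  (1+\cos\theta)^{1/\sigma}\,\frac{g(\theta)^2}{\sin\theta}.
\]
The theorem then follows from the fundamental theorem of calculus. Completing
a square with an exact derivative is an old device, going back to Legendre
and Jacobi. It was used for Wirtinger-type inequalities in
\cite[Chapter VII]{HLP} and \cite{Beesack}, and for Hardy--Poincar\'e
inequalities in \cite{BBDGV,DV}. We claim neither the device nor the value of
the constant. Our contribution is to show that, with the multiplier
$1/\sin\theta$, this device replaces the entire argument.

Sec.~\ref{sec-dyn} fixes the notation. Sec.~\ref{sec-energy} treats the
energy estimate, the other theorem of \cite{RRS}. Sec.~\ref{sec-gap} proves
the spectral gap, deduces the convergence rate, and compares the proof with
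earlier ones. The proof of the gap can be read on its own. Operator
calculations are collected in the Appendix.

\section{TWO-DISSIPATOR DYNAMICS}
\label{sec-dyn}

Let $\oq$ and $\op=-i\partial_q$ be the position and momentum operators, and
let $\oN=(\oq^2+\op^2-\oid)/2$. For $\epsilon,\eta>0$, the Lindblad equation
of \cite{RRS} has the two jump operators
\begin{equation}
  \oM_1=\sin(\eta\oq)+i\epsilon\cos(\eta\oq)\op,\qquad
  \oM_2=\sin(\eta\op)-i\epsilon\cos(\eta\op)\oq .
\end{equation}
Write $\re\oO=(\oO+\oO^\dagger)/2$. The generator in the Heisenberg picture
acts on symmetric observables by
\begin{equation}
  \mathcal L^*=D^*[\oM_1]+D^*[\oM_2],\qquad
  D^*[\oM](\oO)=\re\big(\oM^\dagger[\oO,\oM]\big).
\end{equation}
Throughout, operator identities hold on the Schwartz space
$\mathcal S(\mathbb R)$, and operator inequalities compare quadratic forms on
that space.

\section{A priori estimates}
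\label{sec-energy}

\begin{theorem}[Energy inequality]\label{thm-energy}
Let $\eta>0$, $0<\epsilon<2/\eta$ and
$0<\lambda<\Lambda:=\epsilon\eta(2-\epsilon\eta)$. Then, on
$\mathcal S(\mathbb R)$,
\begin{equation}\label{eq-energy}
  \mathcal L^*(\oN)\le-\lambda\oN+\mu\,\oid,\qquad
  \mu=\epsilon^2+\eta^2(1+\epsilon\eta)
      +\frac{\epsilon^2(1+\epsilon\eta)^2}{4(\Lambda-\lambda)}.
\end{equation}
\end{theorem}

The proof, given in the Appendix, follows the outline of \cite{RRS,IFAC}. The
computation for $\op^2$, which is omitted in \cite{RRS}, becomes short once
one notices that $D^*[\oM_1](\op)=-\epsilon\eta\,\op$ exactly.

Theorem~1 of \cite{RRS} is an \emph{a priori} estimate: the duality relation
$\frac{d}{dt}\tr(\oN\orho_t)=\tr(\mathcal L^*(\oN)\orho_t)$ is assumed along
the solution $\orho_t$. Under the same convention, Eq.~\eqref{eq-energy}
gives its conclusions, namely
$\frac{d}{dt}\tr(\oN\orho_t)\le-\lambda\tr(\oN\orho_t)+\mu$ and hence
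$\tr(\oN\orho_t)\le\max(\tr(\oN\orho_0),\mu/\lambda)$.

\section{Convergence of periodic observables}
\label{sec-gap}

Take $\eta=\sqrt\pi$, the qubit case, and let $f$ be smooth and
$2\pi$-periodic. We check in the Appendix that
$\mathcal L^*(f(2\eta\oq))=(\mathcal Gf)(2\eta\oq)$, where
\begin{equation}\label{eq-reduced}
  \mathcal Gf=\epsilon^2\eta^2
  \Big((1+\cos\theta)f''-\frac{\sin\theta}{\sigma}f'\Big),
  \qquad \sigma=\frac{\epsilon\eta}{1+\epsilon\eta}.
\end{equation}
The weights associated with this operator are
\[
  w=(1+\cos\theta)^{1/\sigma-1},\qquad w_2=(1+\cos\theta)^{1/\sigma},
\]
and they satisfy
\begin{equation}\label{eq-weights}
  w_2'=-\frac{\sin\theta}{\sigma}\,w,\qquad
  (1-\cos\theta)\,w_2=w\sin^2\theta .
\end{equation}
We write $\|f\|_{L^2(w)}^2=\int_0^{2\pi}|f|^2w\dth$. The following statement
contains \cite[Theorem 2]{RRS}, which asserts the existence of some constant
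when $0<\sigma<1/2$.

\begin{theorem}[Spectral gap]\label{thm-gap}
Let $0<\sigma<1$. Every smooth $2\pi$-periodic function $f$ such that
$\int_0^{2\pi}fw\dth=0$ satisfies
\begin{equation}\label{eq-gap}
  \|f\|_{L^2(w)}^2\le\frac{\sigma}{1-\sigma}
  \int_0^{2\pi}(1+\cos\theta)^{1/\sigma}\,|f'(\theta)|^2\dth .
\end{equation}
\end{theorem}

\begin{proof}
Treating real and imaginary parts separately, we may take $f$ real. Set
$g=f-f(0)$. Where $\sin\theta\ne0$, the two relations in
Eq.~\eqref{eq-weights} give, in turn,
\begin{align}
  \Big(\frac{w_2\,g^2}{\sin\theta}\Big)'
  &=\frac{2w_2\,g f'}{\sin\theta}-\frac{w g^2}{\sigma}
    -\frac{w_2\,g^2\cos\theta}{\sin^2\theta}\nonumber\\
  &=w_2\,(f')^2-\frac{1-\sigma}{\sigma}\,wg^2
    -w_2\Big(f'-\frac{g}{\sin\theta}\Big)^2. \label{eq-identity}
\end{align}
The weight $w$ is bounded, $1+\cos\theta$ vanishes to second order at $\pi$,
and $g^2$ vanishes to at least second order at $0$ and $2\pi$. Hence
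$w_2g^2=O(\sin^2\theta)$. All terms in Eq.~\eqref{eq-identity} are therefore
bounded, and $w_2g^2/\sin\theta$ tends to zero at $0$, $\pi$ and $2\pi$, so
the left-hand side integrates to zero. Dropping the last square and using
$\int_0^{2\pi}fw\dth=0$, we get
\[
  \frac{\sigma}{1-\sigma}\int_0^{2\pi}w_2\,(f')^2\dth
  \ \ge\ \|g\|_{L^2(w)}^2
  =\|f\|_{L^2(w)}^2+f(0)^2\int_0^{2\pi}w\dth . \qedhere
\]
\end{proof}

\begin{corollary}[Convergence rate]\label{cor-rate}
Let $\epsilon>0$, $\eta=\sqrt\pi$ and $\sigma=\epsilon\eta/(1+\epsilon\eta)$.
Let $f_t(\theta)$ be a smooth solution of $\partial_tf_t=\mathcal Gf_t$ for
$t\ge0$, $2\pi$-periodic in $\theta$, and set
$\bar f=\int_0^{2\pi}f_0w\dth\big/\int_0^{2\pi}w\dth$. Then
\begin{equation}
  \|f_t-\bar f\|_{L^2(w)}\le e^{-\epsilon\eta t}\,\|f_0-\bar f\|_{L^2(w)} .
\end{equation}
\end{corollary}

\begin{proof}
By Eqs.~\eqref{eq-reduced} and \eqref{eq-weights},
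$w\,\partial_tf_t=\epsilon^2\eta^2(w_2f_t')'$, where $w_2$ is $C^1$ and
periodic. The weighted mean of $f_t$ is thus equal to $\bar f$ at all times.
An integration by parts and Theorem~\ref{thm-gap}, whose constant is
$\epsilon\eta$ here, give
\[
  \frac{d}{dt}\|f_t-\bar f\|_{L^2(w)}^2
  =-2\epsilon^2\eta^2\int_0^{2\pi}w_2|f_t'|^2\dth
  \le-2\epsilon\eta\,\|f_t-\bar f\|_{L^2(w)}^2 . \qedhere
\]
\end{proof}

The terms of order $\epsilon^2$ in Eq.~\eqref{eq-reduced} are half of those
printed in \cite[Eq.~(8)]{RRS}, which lead instead to
$\sigma=2\epsilon\eta/(1+2\epsilon\eta)$. This has no bearing on
Theorem~\ref{thm-gap}, where $\sigma$ is a free parameter. Nor does it change
the rate: with that value of $\sigma$ and $C_\sigma=\sigma/(1-\sigma)$, the
rate $2\epsilon^2\eta^2/C_\sigma$ of \cite[Corollary 1]{RRS} is again
$\epsilon\eta$.

\paragraph{Optimality}
Put $x=\tan(\theta/2)$, $\beta=1/\sigma$ and $f(\theta)=u(x)$ for
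$|\theta|<\pi$. Then
\[
  w\dth=2^\beta(1+x^2)^{-\beta}\,\mathrm dx,\qquad
  (1+\cos\theta)\,f'(\theta)^2=\tfrac12(1+x^2)\,u'(x)^2 .
\]
If $\nu$ is the probability measure proportional to
$(1+x^2)^{-\beta}\mathrm dx$, Eq.~\eqref{eq-gap} becomes
\[
  2(\beta-1)\operatorname{Var}_\nu(u)\le
  \int_{\mathbb R}(1+x^2)\,u'(x)^2\,\mathrm d\nu .
\]
By \cite[Theorem 3.1]{BJM}, when $\beta>3/2$ the factor $2(\beta-1)$ is the
largest for which this holds for all $u\in C_c^\infty(\mathbb R)$. Each such
$u$ defines a smooth periodic $f$, so the constant in Eq.~\eqref{eq-gap} is
optimal for $\sigma<2/3$. This also explains the multiplier: $1/\sin\theta$
is the logarithmic derivative of $\tan(\theta/2)$, which is the eigenfunction
$u(x)=x$ used in \cite{BJM}.

\paragraph{Comparison with earlier proofs}
Eq.~\eqref{eq-identity} replaces the Hardy lemma, the local Poincar\'e lemma
and the gluing argument of \cite{RRS}. The argument of \cite{BJM} for
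$\beta>3/2$ is brief, but it relies on the theorem that an increasing
eigenfunction of the self-adjoint diffusion operator realizes its gap. That
of \cite{Saumard} needs a covariance representation, followed by the
Cauchy--Schwarz and Jensen inequalities and Fubini's theorem. The closest and
most elementary earlier proof we know is in \cite[Theorems 1 and 3]{FPTT}. It
also begins by subtracting the value at the origin. It then writes the
increment as an auxiliary integral, applies Jensen's inequality, integrates
by parts, and exchanges derivatives inside the resulting double integral. The
proof above replaces these four steps by one derivative and needs no change
of variable. Keeping the square in Eq.~\eqref{eq-identity} moreover gives the
exact deficit in Eq.~\eqref{eq-gap}.

\section{CONCLUDING REMARKS}

The spectral gap theorem of \cite{RRS} follows from one pointwise identity,
which yields the optimal constant on the whole of its original range. The
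convergence in Corollary~\ref{cor-rate} is in $L^2(w)$, as in \cite{RRS}. It
cannot be uniform in general, because both coefficients of $\mathcal G$
vanish at $\pi$, so that $f_t(\pi)$ is constant in time. Our statements
concern the generator and the reduced equation. The construction of the full
quantum evolution and the justification of the duality relation along it,
both left open in \cite{RRS}, are not addressed here.

\section*{APPENDIX}

Write $\os=\sin(\eta\oq)$, $\oc=\cos(\eta\oq)$ and $\mathcal D=D^*[\oM_1]$,
so that $\oM_1^\dagger=\os-i\epsilon\op\oc$.

\subsection*{Derivation of Eq.~\eqref{eq-reduced}}

Let $F$ be a smooth real function of $\oq$ whose derivatives grow at most
polynomially. Since $[F,\op]=iF'$, we have $[F,\oM_1]=-\epsilon\oc F'$. For
any real function $G$ of the same kind,
$\re(i\op G)=\frac i2[\op,G]=\frac12G'$. Therefore
\begin{equation}\label{eq-F}
  \mathcal D(F)=\re\big(-\epsilon\os\oc F'+i\epsilon^2\op\,\oc^2F'\big)
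  =-\epsilon\os\oc F'+\frac{\epsilon^2}{2}\,(\oc^2F')',
\end{equation}
where the derivatives are taken in $q$. For $F=f(\theta)$ with
$\theta=2\eta q$, this equals
\[
  -\epsilon\eta\sin\theta\,f'+\epsilon^2\eta^2\big((1+\cos\theta)f'\big)'
  =\mathcal Gf,
\]
where the derivatives are now taken in $\theta$. When $\eta=\sqrt\pi$, the
translations $e^{\pm i\eta\op}$ shift $\theta$ by $\pm2\pi$. Thus
$f(2\eta\oq)$ commutes with $\oM_2$, and the second dissipator contributes
nothing. Complex $f$ are covered by linearity.

\subsection*{Derivation of Eq.~\eqref{eq-energy}}

Set $b=\epsilon(1+\epsilon\eta)$. Eq.~\eqref{eq-F} with $F=\oq^2$ gives
\begin{equation}\label{eq-q2}
  \mathcal D(\oq^2)=-b\,\oq\sin(2\eta\oq)+\epsilon^2\oc^2
  \le b|\oq|+\epsilon^2\oid .
\end{equation}
Next, $[\op,\oM_1]=-i\eta\oK$ with $\oK=\oc-i\epsilon\os\op$, and
\begin{align*}
  \oM_1^\dagger\oK&=\os\oc-\epsilon^2\op\os\oc\op
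     -i\epsilon(\os^2\op+\op\oc^2),\\
  \oK^\dagger\oK&=\oc^2+\epsilon\eta\cos(2\eta\oq)+\epsilon^2\op\os^2\op
     \le(1+\epsilon\eta)\oid+\epsilon^2\op^2 .
\end{align*}
The first two terms of $\oM_1^\dagger\oK$ are symmetric, so
\[
  \mathcal D(\op)=\re(-i\eta\oM_1^\dagger\oK)
  =-\epsilon\eta\re(\os^2\op+\op\oc^2)=-\epsilon\eta\,\op .
\]
We now use the standard product rule for a dissipator,
\[
  \mathcal D(\op^2)=\op\,\mathcal D(\op)+\mathcal D(\op)\,\op
  +[\op,\oM_1]^\dagger[\op,\oM_1],
\]
which is checked by expanding both sides. It yields
\begin{equation}\label{eq-p2}
  \mathcal D(\op^2)=-2\epsilon\eta\,\op^2+\eta^2\oK^\dagger\oK
  \le-\Lambda\op^2+\eta^2(1+\epsilon\eta)\oid .
\end{equation}
The unitary substitution $(\oq,\op)\mapsto(\op,-\oq)$ maps $\oM_1$ to $\oM_2$
and preserves $\mathcal S(\mathbb R)$. Adding Eqs.~\eqref{eq-q2} and
\eqref{eq-p2} to their images under this substitution, we obtain
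\[
  2\mathcal L^*(\oN)\le-\Lambda(\oq^2+\op^2)+b(|\oq|+|\op|)
  +2\big(\epsilon^2+\eta^2(1+\epsilon\eta)\big)\oid .
\]
Applying $b|x|\le(\Lambda-\lambda)x^2+\frac{b^2}{4(\Lambda-\lambda)}$ to
$\oq$ and to $\op$, and then $\oq^2+\op^2\ge2\oN$, proves
Eq.~\eqref{eq-energy}. \qed

\end{document}
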